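# Dead ends in wide neighborhoods for homogeneous cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide neighborhoods of the central path of a homogeneous cone program, defined through the cone order, can contain dead ends. These are primal-dual pairs from which optimality cannot be approached along any feasible path that stays in the neighborhood without raising the duality gap. For each fixed two-sided neighborhood and each sufficiently large rank $r$, a problem is constructed on which a single tangent step of length $\Theta(1/\sqrt r)$ from the central path reaches a dead end. Long-step algorithms confined to the neighborhood then fail, whatever search directions they use afterwards. The intersection of the primal and dual one-sided neighborhoods can also contain dead ends, although neither does by itself. For $r\ge4$, the critical radius at which dead ends appear in the $\ell_2$-neighborhood is exactly $\sqrt{r/(r-1)}$. For the $\ell_\infty$-neighborhood it is $\Theta(1/\sqrt r)$.

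**Key words.** homogeneous cone programming, $T$-algebra, wide neighborhood, lower bound

**AMS subject classifications.** 90C25, 90C51

## 1. Introduction

In symmetric cone programming, primal-dual path-following algorithms have polynomial iteration complexity in the narrow $\ell_2$-neighborhood of the central path, in the two-sided $\ell_\infty$-neighborhood, and in the one-sided neighborhood [14]. The last two admit longer steps.

Chua [4] used $T$-algebras to extend the narrow-neighborhood theory to homogeneous cones. His search direction is shown to exist within $\ell_2$-distance $1/\sqrt2$ of the central path, and it yields an $O(\sqrt r\log(1/\varepsilon))$ iteration bound for cones of rank $r$. He raised two questions: how to obtain primal-dual symmetry, and how to work in a wide neighborhood. For the second, he proposed to begin by finding a search direction that is defined everywhere.

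Later work has supplied primal-dual symmetric scalings and algorithms beyond symmetric cones [5, 10, 16]. Long steps on general cones can also be controlled by a potential function [11]. These results do not settle whether the classical wide neighborhoods can be used on homogeneous cones.

This paper shows that several of them cannot, and that the obstruction does not depend on the search direction. We use the optimal barrier of [4], and replace eigenvalue bounds with inequalities in the cone order, as in the proximity measures of Nesterov and Todd [13]. We consider feasible algorithms whose steps lie in the neighborhood and do not raise the duality gap. There are three results.

1. For $r\ge4$, the $\ell_2$-neighborhood of [4] has no dead ends when its radius is below $\sqrt{r/(r-1)}$, and can have them immediately above this radius. The corresponding radius of the $\ell_\infty$-neighborhood is $\Theta(1/\sqrt r)$ (Proposition 3 and Theorem 1).
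2. The one-sided neighborhood never has dead ends. Making it primal-dual symmetric, by also imposing its dual counterpart, can disconnect it (Proposition 2 and Theorem 2).
3. In every fixed two-sided neighborhood, an algorithm started exactly on the central path can enter a dead end in its first Newton step. This happens as soon as it takes a fixed fraction of the longest admissible step towards a fixed reduction of the gap. It then never removes more than an $O(1/\sqrt r)$ fraction of the gap (Theorem 3 and Corollary 1).

The closest earlier results are of two kinds. The lower bounds of Todd and Ye [15] and of Allamigeon et al. [1, 2] show that many steps may be needed in a wide neighborhood. In our examples no number of steps suffices. Muramatsu and Vanderbei [9] obtained convergence to a nonoptimal point in semidefinite programming, for affine-scaling algorithms with particular directions. Our examples allow arbitrary directions.

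The constructions realize the weighted barriers of [3] as restrictions of optimal barriers. Producing weights by repetition is familiar from the redundant Klee–Minty cubes of [6].

Section 2 fixes notation and introduces the cones used in the examples. Section 3 identifies neighborhoods that are free of dead ends. Section 4 gives the three constructions.

## 2. Homogeneous cone programming

### 2.1. $T$-algebras

We follow the notation of [4]; the underlying theory is due to Vinberg [17]. Let $\mathfrak A$ be a $T$-algebra of rank $r$ with unit $e=\sum_i e_i$, hermitian subspace $\mathfrak H$, and inner product $\langle a,b\rangle=\operatorname{tr}(a^*b)$. Write $a_H=a+a^*$. For $h\in\mathfrak H$, let $\langle\langle h\rangle\rangle$ be the lower triangular element with $\langle\langle h\rangle\rangle_H=h$.

Each $x$ in the associated open cone $\mathcal K$ factors uniquely as $u_xu_x^*$, with $u_x$ upper triangular and positive on the diagonal. Each $s$ in the dual cone $\mathcal K^\sharp$ factors likewise as $l_sl_s^*$, with $l_s$ lower triangular. The optimal self-concordant barriers are
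$$f(x)=-\sum_i\log\rho_i(u_x)^2,\qquad f^\sharp(s)=-\sum_i\log\rho_i(l_s)^2,$$
where $\rho_i$ denotes the $i$th diagonal entry. We need the following facts from [4, sections 2 and 3].

1. The norm is submultiplicative.
2. For $t$ upper triangular with positive diagonal, $\mathcal Q_t:uu^*\mapsto(tu)(tu)^*$ is a linear automorphism of $\mathcal K$. Its adjoint is $\mathcal Q_{t^*}:ll^*\mapsto(t^*l)(t^*l)^*$. In particular, $\langle uu^*,ll^*\rangle=\|l^*u\|^2$.
3. $\nabla f(x)=-u_x^{-*}u_x^{-1}$ and $\nabla f^\sharp(s)=-l_s^{-*}l_s^{-1}$.
4. The derivative of $v=\mathcal Q_{l_s^*}(x)$ along $(\dot x,\dot s)$ is
$$\dot v=\mathcal Q_{l_s^*}(\dot x)+\big(v\,\langle\langle\mathcal Q_{l_s^{-1}}(\dot s)\rangle\rangle\big)_H.\tag{2.1}$$

### 2.2. Neighborhoods and trapped pairs

A *problem* consists of a subspace $\mathcal L\subseteq\mathfrak H$ and points $\hat x,\hat s\in\mathfrak H$. It asks to minimize the duality gap $\langle x,s\rangle$ over
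$$x\in(\hat x+\mathcal L)\cap cl(\mathcal K),\qquad s\in(\hat s+\mathcal L^\perp)\cap cl(\mathcal K^\sharp).$$
For a strictly feasible pair, put $t=l_s^*u_x$ and
$$\mu=\langle x,s\rangle/r,\qquad v=\mathcal Q_{l_s^*}(x)=tt^*,\qquad v^\sharp=\mathcal Q_{u_x^*}(s)=t^*t.$$
The central path is given by $v=\mu e$.

**Definition 1** (neighborhoods). *For $\beta>0$ and $0<\gamma<1<\Gamma$, define the sets of strictly feasible pairs*
$$\begin{aligned}
\mathcal N_2(\beta)&=\{\|v-\mu e\|\le\beta\mu\},\\
\mathcal N(\gamma,\Gamma)&=\{v-\gamma\mu e\in cl(\mathcal K),\ \ \Gamma\mu e-v\in cl(\mathcal K)\},\\
\mathcal N^\sharp(\gamma,\Gamma)&=\{v^\sharp-\gamma\mu e\in cl(\mathcal K^\sharp),\ \ \Gamma\mu e-v^\sharp\in cl(\mathcal K^\sharp)\}.
\end{aligned}$$
*The upper bound is omitted when $\Gamma=\infty$. For $\beta<1$, put $\mathcal N_\infty(\beta)=\mathcal N(1-\beta,1+\beta)$, and define $\mathcal N^\sharp_\infty(\beta)$ likewise.*

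Exchanging the primal and dual problems exchanges $\mathcal N$ and $\mathcal N^\sharp$. On a symmetric cone the two coincide and are the usual eigenvalue neighborhoods.

**Definition 2** (trapped pair). *Let $z$ be a pair in a neighborhood $\mathcal N$. A continuous path from $z$ is* admissible *if it lies in $\mathcal N$ and $\mu\le\mu(z)$ along it. The pair $z$ is* trapped *in $\mathcal N$, or is a* dead end*, if there is $\mu_*>0$ such that $\mu\ge\mu_*$ on all admissible paths from $z$.*

Keeping entire steps in the neighborhood is the model used in [1]. Some such condition is necessary when directions are arbitrary, since one line segment joins any feasible pair to an optimal one. The convergence theorems of [14] imply that, on symmetric cones, $\mathcal N_\infty(\beta)$ and $\mathcal N(\gamma,\infty)$ contain no trapped pairs.

### 2.3. A family of homogeneous cones

Take an ordered index set $I<\{0\}<J$ with $|I|=m\ge1$ and $|J|=n\ge0$. The letter $i$ ranges over $I$ and $k$ over $J$. Let $\mathfrak A_{m,n}$ be the space of real matrices whose $I\times I$ and $J\times J$ blocks are diagonal. The involution is transposition, and the product is the matrix product followed by orthogonal projection onto $\mathfrak A_{m,n}$.

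This is a $T$-algebra of rank $r=m+n+1$. Axioms I–V of [4, Definition 4] are immediate. Axiom VI holds because upper triangular elements are closed under the ordinary matrix product. For Axiom VII, let $t,u$ be upper triangular. The projection removes from $uu^T$ only entries $(i,i')$ with $i\ne i'$. Left multiplication by $t$ merely rescales these entries, so $t(uu^*)=(tu)u^*$.

For symmetric $3\times3$ matrices $X,S$, upper triangular $U$, and lower triangular $L$, define hermitian elements $x[X],s[S]$ and upper triangular elements $u[U],l[L]^*$ as follows.

| entry | $ii$ | $i0$ | $00$ | $ik$ | $0k$ | $kk$ |
|---|---|---|---|---|---|---|
| $x[X]$ | $X_{11}/m$ | $X_{12}/\sqrt m$ | $X_{22}$ | $X_{13}/(n\sqrt m)$ | $X_{23}/n$ | $X_{33}/n$ |
| $s[S]$ | $S_{11}$ | $S_{12}/\sqrt m$ | $S_{22}$ | $S_{13}/\sqrt m$ | $S_{23}$ | $S_{33}$ |
| $u[U]$ | $U_{11}/\sqrt m$ | $U_{12}/\sqrt m$ | $U_{22}$ | $U_{13}/\sqrt{mn}$ | $U_{23}/\sqrt n$ | $U_{33}/\sqrt n$ |
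| $l[L]^*$ | $L_{11}$ | $L_{21}/\sqrt m$ | $L_{22}$ | $L_{31}/\sqrt m$ | $L_{32}$ | $L_{33}$ |

Put $W=\operatorname{diag}(m,1,n)$, so that $e=x[W]=s[\mathrm{Id}]$. When $n=0$, the third row and column are deleted throughout.

The average of $x\in\mathfrak H$ over all permutations of $I$ and of $J$ has the form $x[X]$. We call $X$ the *matrix of $x$*. It satisfies $\langle x,s[S]\rangle=\operatorname{tr}(XS)$.

**Proposition 1.** *We have $x[X]\in\mathcal K$ if and only if $X\succ0$, and $s[S]\in\mathcal K^\sharp$ if and only if $S\succ0$. If $X=UU^T$ and $S=LL^T$ with positive diagonals, then at the pair $(x[X],s[S])$,*
$$v=x[L^TXL],\qquad v^\sharp=s[W^{-1/2}U^TSUW^{-1/2}].\tag{2.2}$$
*If $(x,s[S])\in\mathcal N(\gamma,\Gamma)$, where $x$ need not be permutation invariant, then the matrix $X$ of $x$ satisfies*
$$\gamma\mu W\preceq L^TXL\preceq\Gamma\mu W.\tag{2.3}$$

*Proof.* Multiplying entries of the table gives
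$$u[U]u[U]^*=x[UU^T],\qquad l[L]l[L]^*=s[LL^T],$$
$$l[L]^*u[U]=u[L^TU],\qquad u[U]^*=l[W^{-1/2}U^T].$$
The first two identities show that positive definiteness implies membership in the cones. The converses follow by duality from $\langle x[X],s[S]\rangle=\operatorname{tr}(XS)$. The other two identities give (2.2).

For fixed $s[S]$, the inequalities defining $\mathcal N(\gamma,\Gamma)$ are convex and permutation invariant in $x$. They therefore hold for the average of $x$, with the same $\mu$. This is (2.3). $\square$

## 3. Neighborhoods without dead ends

In this section the homogeneous cone and the problem are arbitrary. To show that a pair is not trapped, it suffices to join it admissibly to the central path.

### 3.1. One-sided neighborhoods

**Proposition 2.** *Neither $\mathcal N(\gamma,\infty)$ nor $\mathcal N^\sharp(\gamma,\infty)$ contains a trapped pair.*

*Proof.* By duality it suffices to treat $(x,s)\in\mathcal N(\gamma,\infty)$. Then $y=x+\gamma\mu\nabla f^\sharp(s)$ lies in $cl(\mathcal K)$, and $x-ty\in\mathcal K$ for $t\in[0,1]$. Hence $\langle x-ty,\cdot\rangle+\gamma\mu f^\sharp$ has a unique minimizer $s_t$ on $s+\mathcal L^\perp$. It depends continuously on $t$, and $s_1=s$.

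By the optimality conditions, $x_t=ty-\gamma\mu\nabla f^\sharp(s_t)$ is strictly feasible. Adding the optimality inequalities for $t$ and $t'$ gives $(t-t')\langle y,s_t-s_{t'}\rangle\ge0$. Thus
$$r\mu_t:=\langle x_t,s_t\rangle=t\langle y,s_t\rangle+r\gamma\mu$$
is nondecreasing in $t$. Since $\mu_t\le\mu$, we have $x_t+\gamma\mu_t\nabla f^\sharp(s_t)\in cl(\mathcal K)$. Decreasing $t$ from $1$ to $0$ gives an admissible path to a central pair. $\square$

### 3.2. Narrow neighborhoods

Let $r\ge3$ and put
$$\beta_r=\sqrt{\frac r{r-1}},\qquad c_r=\frac{r-2}{\sqrt{r(r-1)}},\qquad |a|=\min\{b\ge0:be\pm a\in cl(\mathcal K)\}.$$
Then $\mathcal N_\infty(\beta)$ is given by $|v/\mu-e|\le\beta$. Part (iii) of the next lemma is a form of Hildebrand's projective self-concordance [7].

**Lemma 1.** *Let $a,h\in\mathfrak H$.*

(i) *$|a|\le\|a\|\le\sqrt{3r}\,|a|$.*

(ii) *If $\operatorname{tr}a=0$ and $\|a\|<\beta_r$, then $e+a\in\mathcal K$.*

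(iii) *If $\operatorname{tr}a=\operatorname{tr}h=0$, then $\langle a,(a\langle\langle h\rangle\rangle)_H\rangle\le c_r\|a\|^2\|h\|$.*

*Proof.* Every $y=ll^*\in cl(\mathcal K^\sharp)$ has $\|y\|\le\|l\|^2=\operatorname{tr}y$. This gives $|a|\le\|a\|$. If $\operatorname{tr}y=1$, it also gives $\|y-e/r\|\le1/\beta_r$, which implies (ii).

Fix an index $j$. Testing against $e_j$ shows that $\rho_j(a)^2\le|a|^2$. Let $c$ be the part of column $j$ of $a$ strictly below the diagonal, and put $y_\pm=(\|c\|e_j\pm c)(\|c\|e_j\pm c)^*$. Then
$$4\|c\|^3=\langle a,y_+-y_-\rangle\le|a|\operatorname{tr}(y_++y_-)=4|a|\,\|c\|^2.$$
Thus $\|c\|\le|a|$. Summing over $j$ completes (i).

For (iii), let $C=-\frac12D^3f^\sharp(e)$. The Hessian of $f^\sharp$ at $e$ is the identity, so invariance gives $\langle a,\nabla^2f^\sharp(s)^{-1}a\rangle=\|\mathcal Q_{l_s^*}(a)\|^2$. Differentiating at $s=e$ with (2.1) gives
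$$C(a,a,h)=\langle a,(a\langle\langle h\rangle\rangle)_H\rangle.$$
In particular, $C(\cdot,\cdot,e)$ is the inner product. For a traceless unit vector $h$, apply self-concordance to the unit vector $e/r+h/\beta_r$:
$$\frac1{r^2}+\frac{3(r-1)}{r^2}+\frac{C(h,h,h)}{\beta_r^3}\le1.$$
Hence $C(h,h,h)\le c_r$. A symmetric trilinear form on a Euclidean space attains its norm on the diagonal [12, Appendix 1]. Applying this on the traceless subspace proves (iii). $\square$

**Proposition 3.** *Let $r\ge3$. No pair is trapped in $\mathcal N_2(\beta)$ if $\beta<\beta_r$, or in $\mathcal N_\infty(\beta)$ if $\beta\le1/(4\sqrt r)$.*

*Proof.* Put $w=v/\mu-e$ and $d=\|w\|$, and note that $\operatorname{tr}w=0$. On the set $d<\beta_r$, define $(\dot x,\dot s)\in\mathcal L\times\mathcal L^\perp$ by
$$p+h+\frac{\langle w,h\rangle e+\langle e,h\rangle w}{r}=-w,\qquad p=\frac{\mathcal Q_{l_s^*}(\dot x)}\mu,\quad h=\mathcal Q_{l_s^{-1}}(\dot s).\tag{3.1}$$
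The rank-two term is a variant of the secant corrections in [10, 18].

Write $h=h_0+ce$ with $\operatorname{tr}h_0=0$. Since $\langle p,h\rangle=0$, the inner product of $h$ with the left side of (3.1) is
$$\|h_0\|^2+rc^2+2c\langle w,h_0\rangle\ge(1-d^2/r)\|h_0\|^2.$$
This quadratic form in $h$ is positive definite. Hence the square system (3.1) defines a smooth vector field, and
$$\|h_0\|\le\frac d{1-d^2/r}.\tag{3.2}$$
By (2.1),
$$\dot v/\mu=-w-\frac{\langle w,h_0\rangle}{r}e+(w\langle\langle h_0\rangle\rangle)_H.\tag{3.3}$$
The right side is traceless. Thus $\mu$ is constant along the flow, and (3.3) equals $\dot w$. Lemma 1(iii) now gives
$$\langle w,\dot w\rangle\le-d^2\Big(1-\frac{c_rd}{1-d^2/r}\Big).$$
The fraction increases with $d$ and equals $1$ at $d=\beta_r$. So $d$ decreases exponentially.

By Lemma 1(ii), $v$ stays in a compact subset of $\mathcal K$, so $f(x)+f^\sharp(s)=f(v)$ stays bounded. The feasible pairs with a given gap form a compact set, so the trajectory stays in a compact set of strictly feasible pairs. It therefore exists for all time and converges to the unique central pair with parameter $\mu$. This proves the first claim.

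Now suppose that initially $|w|\le1/(4\sqrt r)$. Then $d\le\sqrt3/4$ throughout, and $\|h_0\|<1/2$ by (3.2). For small $t>0$, the automorphism $\mathcal G_t=\mathcal Q_{e+t\langle\langle h_0\rangle\rangle^*}$ satisfies $\mathcal G_t(a)=a+t(a\langle\langle h_0\rangle\rangle)_H+O(t^2)$. It preserves the cone order, so
$$|\mathcal G_t(w)|\le|w|\,|\mathcal G_t(e)|\le|w|(1+t\|h_0\|)+O(t^2).$$
By (3.3) and $d/r\le|w|$, the upper right derivative of $|w|$ is at most $-|w|(1-2\|h_0\|)\le0$. The trajectory therefore stays in $\mathcal N_\infty(\beta)$. $\square$

## 4. Neighborhoods with dead ends

Each construction has a dual coordinate $\theta$ that must cross a certain value for the gap to approach zero. The neighborhood prevents the crossing.

### 4.1. The critical radii

The first theorem shows that the $\ell_2$-radius in Proposition 3 is sharp, and that the $\ell_\infty$-radius is sharp up to a constant factor.

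**Theorem 1.** *For each $r\ge4$ there is a problem of rank $r$, with one equality constraint, for which*

(i) *$\mathcal N_2(\beta)$ contains a trapped pair whenever $\sqrt{r/(r-1)}<\beta<r/\sqrt8$;*

(ii) *$\mathcal N_\infty(\beta)$ contains a trapped pair whenever $4/\sqrt{r-1}\le\beta<1$.*

*Proof.* Use $\mathfrak A_{m,0}$ with $m=r-1$. Take $\hat s=e$ and the constraint $X_{12}=-1$ on the matrix of $x$. The strictly feasible dual points are $s[S]$ with $S_{11}=S_{22}=1$ and $S_{12}=\theta\in(-1,1)$. If $\theta\le0$, the gap is $X_{11}+X_{22}-2\theta\ge2$. Thus a pair with $\theta<0$ is trapped if no admissible path from it reaches $\theta=0$.

At $\theta=0$ we have $v=x$ and $\sum_ix_{i0}=-\sqrt m$, whence $\|v-\mu e\|^2\ge2$. Also, (2.3) gives $1\le\beta\mu\sqrt m$ in $\mathcal N_\infty(\beta)$. Therefore, at $\theta=0$,
$$\mu\ge\frac{\sqrt2}\beta\ \text{ in }\mathcal N_2(\beta),\qquad\mu\ge\frac1{\beta\sqrt m}\ \text{ in }\mathcal N_\infty(\beta).\tag{4.1}$$

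Choose numbers $\xi,y$ with $0<2\xi<y$ and $y^2<\xi(r-\xi)$. Put $D=4\xi^2/y^2$ and $\theta=-\sqrt{1-D}$. With $S=LL^T$, define $X\succ0$ by
$$L^TXL=\mu\begin{pmatrix}r-\xi&-y\\-y&\xi\end{pmatrix},\qquad\mu=\frac{4\xi}{y^2(2+\theta)}<\frac{4\xi}{y^2}.$$
Then $X_{12}=-\mu(y/\sqrt D+\theta\xi/D)=-1$. So $(x[X],s[S])$ is strictly feasible with gap $r\mu$. By (2.2),
$$\|v/\mu-e\|^2=\frac r{r-1}(1-\xi)^2+2y^2.$$

For (i), take $y^2=\sqrt8\beta\xi$ with $\xi$ small. The pair lies in $\mathcal N_2(\beta)$ and has $\mu<\sqrt2/\beta$.

For (ii), take $\xi=1$ and $y=\beta\sqrt m\ge4$. The pair lies in $\mathcal N_\infty(\beta)$ and has $\mu<4/y^2\le1/(\beta\sqrt m)$.

In both cases (4.1) shows that the pair is trapped. $\square$

*Remark 1.* In case (ii), the Newton system of [4] is singular somewhere in $\mathcal N_\infty(\beta)$. Otherwise the flow $\dot v=\mu e-v$ would lead every pair admissibly to the central path, by the compactness argument of Proposition 3.

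### 4.2. Primal-dual symmetric neighborhoods

Proposition 2 suggests using lower bounds only. The next theorem shows that the primal and dual lower bounds cannot safely be imposed together, even from a starting pair that is nearly central in both orders.

**Theorem 2.** *Let $0<\gamma<1$, $0<\delta\le1-\gamma$, and let $m\ge10^5/(\gamma^3\delta^2)$ be an integer. There is a problem of rank $2m+1$ with a pair in $\mathcal N_\infty(\delta)\cap\mathcal N^\sharp_\infty(\delta)$ whose connected component in $\mathcal N(\gamma,\infty)\cap\mathcal N^\sharp(\gamma,\infty)$ has duality gap bounded away from zero.*

*Proof.* Use $\mathfrak A_{m,m}$ and put
$$\kappa=\frac\gamma{36},\qquad a=\frac\delta{1+\kappa},\qquad b=\frac{ma^2}4-\frac1\kappa-\frac1{\kappa^2}.$$
The hypothesis on $m$ gives
$$\frac1\kappa+\frac1{\kappa^2}\le\frac{1332}{\gamma^2}<\frac{ma^2\gamma}{28}.\tag{4.2}$$
In particular $b>0$.

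*The starting pair.* Let $\hat S=LL^T$ and $\hat X=L^{-T}VL^{-1}$, where
$$L^{-T}=\begin{pmatrix}1&1&-\kappa a\\0&1/\kappa&-a/2\\0&0&1\end{pmatrix},\qquad V=\begin{pmatrix}m&0&\delta m\\0&1&0\\\delta m&0&m\end{pmatrix}.$$
Take $\hat x=x[\hat X]$ and $\hat s=s[\hat S]$, so that $\mu=1$. The upper triangular factor $G$ of $V=GG^T$ commutes with $W$. Hence $W^{-1/2}GG^TW^{-1/2}$ and $W^{-1/2}G^TGW^{-1/2}$ both have eigenvalues $1$ and $1\pm\delta$. By (2.2), the pair lies in $\mathcal N_\infty(\delta)\cap\mathcal N_\infty^\sharp(\delta)$. Multiplication gives
$$\hat X_{33}=m,\qquad\hat X_{13}=ma,\qquad\hat X_{12}+\hat X_{22}=-b,$$
$$\hat S_{11}=1,\qquad\hat S_{12}=-\kappa,\qquad\hat S_{22}=2\kappa^2,\qquad\hat S_{23}=0.$$

Define $\hat x+\mathcal L$ by the following equations, where $X$ is the matrix of $x$ and $q$ is a free scalar:
$$x_{kk}=1,\qquad x_{ik}=a/\sqrt m,\qquad x_{0k}=q,\qquad X_{12}+X_{22}=-b.$$
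Then $\hat s+\mathcal L^\perp$ is given, with a free scalar $\theta$, by
$$s_{ii}=1,\qquad s_{i0}=\theta/\sqrt m,\qquad s_{00}=2\kappa+2\kappa^2+2\theta,\qquad\textstyle\sum_ks_{0k}=0.$$
The starting pair has $\theta=-\kappa$.

*The intersection contains no pair with $\theta=0$.* Suppose that $(uu^*,ll^*)$ is such a pair. Then $u_{kk}=l_{ii}=1$, $u_{0k}=q$, $u_{ik}=a/\sqrt m$, $l_{0i}=0$, and $\sum_kl_{k0}=0$. The diagonal of $l^*u$ gives
$$\sum_iu_{ii}^2+\sum_kl_{kk}^2\le r\mu\le3m\mu.\tag{4.3}$$

The dual lower bound says that $s-\gamma\mu u^{-*}u^{-1}\in cl(\mathcal K^\sharp)$. With $p_i=u_{i0}/u_{00}$, its $(0,0)$ entry yields $\gamma\mu\sum_ip_i^2/u_{ii}^2\le s_{00}\le3\kappa$. By Cauchy–Schwarz and (4.3), the number $\bar p=\sum_ip_i/\sqrt m$ satisfies
$$\bar p^{\,2}\le9\kappa/\gamma=1/4.$$

The primal lower bound says that $x-\gamma\mu l^{-*}l^{-1}\in cl(\mathcal K)$. Test it against $cc^*$, where $c_{00}=1$, $c_{k0}=-q$, and all other entries of $c$ vanish. Using Cauchy–Schwarz and (4.3) again,
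$$u_{00}^2=\|c^*u\|^2\ge\gamma\mu\|c^*l^{-*}\|^2\ge\gamma\mu\sum_k\frac{(q+l_{k0}/l_{00})^2}{l_{kk}^2}\ge\frac{\gamma mq^2}3.$$
Consequently
$$-b=X_{12}+X_{22}=(1+\bar p)u_{00}^2+m(aq+q^2)\ge m\Big(aq+\big(1+\tfrac\gamma6\big)q^2\Big)\ge-\frac{ma^2}{4(1+\gamma/6)}.$$
This gives $1/\kappa+1/\kappa^2\ge ma^2\gamma/28$, contradicting (4.2). Hence $\theta<0$ on the component of the starting pair.

*The gap is bounded away from zero on $\theta\le0$.* The feasible pairs with $\theta\le0$ and gap at most $r$ form a compact set. It suffices to show that none is optimal.

Averaging an optimal pair over permutations gives an optimal pair $(x[X],s[S])$ with the same $\theta$. Here $X,S\succeq0$, $XS=0$, and $S_{23}=0$. We have $X_{12}=-b-X_{22}<0$, so $X_{22}>0$. Also $S_{22}>0$, because $S_{22}\ge\theta^2$ and $S_{22}=2\kappa+2\kappa^2$ at $\theta=0$. If $\theta\le0$, then $(XS)_{22}=\theta X_{12}+X_{22}S_{22}>0$, a contradiction. $\square$

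### 4.3. Long-step algorithms

The preceding examples leave open the possibility that an algorithm started on the central path avoids all dead ends. We now show that it can meet one in its first step.

At the central pair $(e,e)$, the Newton direction of [4] for the target $\sigma\mu$ is $1-\sigma$ times the solution of
$$\Delta_x+\Delta_s=-e,\qquad\Delta_x\in\mathcal L,\quad\Delta_s\in\mathcal L^\perp.\tag{4.4}$$
This solution is the tangent to the central path, so it involves no choice of scaling. Put $z_\alpha=(e+\alpha\Delta_x,e+\alpha\Delta_s)$. This pair has $\mu=1-\alpha$.

**Theorem 3.** *Let $0<\gamma<1<\Gamma<\infty$, and let $M\ge20\Gamma^2/\gamma$ and $r\ge M^{12}+M^4+1$ be integers. There are a problem of rank $r$, with three equality constraints and $\hat x=\hat s=e$, and a number $\alpha_0$ with*
$$\sqrt2\,M^{7/2}\le\alpha_0\sqrt r\le2M^{7/2},$$
*both depending only on $M$ and $r$, such that the following hold.*

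(i) *If $0<\alpha\le\alpha_0/2$, then $z_\alpha\in\mathcal N_\infty(3\alpha^2/\alpha_0^2)$. If $\alpha\ge\alpha_0$, then $z_\alpha$ is not strictly feasible.*

(ii) *If $\alpha\ge3\alpha_0\sqrt{\Gamma/M}$ and $z_\alpha\in\mathcal N(\gamma,\Gamma)$, then $\mu\ge1-2M\alpha_0$ on every admissible path from $z_\alpha$ in $\mathcal N(\gamma,\Gamma)$.*

We first describe the problem and prove two estimates. Use $\mathfrak A_{m,n}$ with $m=M^4$ and $n=r-m-1\ge M^{12}$. Put
$$g=\binom{M^2}{1},\qquad\eta=M^{-3},\qquad\lambda=\sqrt{\frac{\eta(1-\eta)}{2(m+1)}},\qquad\alpha_0=\frac1{\lambda\sqrt n}.$$
The stated bounds on $\alpha_0$ follow. So do
$$\alpha_0\le2M^{-5/2},\qquad n\alpha_0\ge M^{19/2}.\tag{4.5}$$

A subscript $2$ on a matrix denotes its leading $2\times2$ block. The primal constraints require that, for some scalar $t$, the matrix of $x$ satisfies
$$X=\begin{pmatrix}X_2&n\lambda t\,g\\n\lambda t\,g^T&np\end{pmatrix},\qquad p=1-(1-\eta)t,\qquad X_{12}+MX_{22}=M(1-t).\tag{4.6}$$
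Eliminating $t$ leaves three equations, which hold at $x=e$. The dual affine space consists of the elements $s[S]$ with
$$S=\begin{pmatrix}S_2&y\\y^T&1+\xi\end{pmatrix},\qquad S_2=\begin{pmatrix}1&\theta\\\theta&1+2M\theta\end{pmatrix},\qquad n(1-\eta)\xi=2n\lambda g^Ty-2M\theta.\tag{4.7}$$
Put $\tau=t/\alpha_0$. The next lemma shows that $\tau$ nearly determines the gap, and that $\theta$ restricts $\tau$.

**Lemma 2.** *Suppose that a pair in $\mathcal N(\gamma,\Gamma)$ has $\mu\le1$, $\theta\le M/2$, and $0\le\tau\le M$. Then*

(a) *$\tau<M$, and $\tau^2\le3\Gamma/M$ if $\theta=M/2$;*

(b) *$|1-\mu-\alpha_0\tau|\le\alpha_0/M$.*

*Proof.* By (4.5), $0\le t\le1/2$, so $1/2\le p\le1$. Let $S=LL^T$ and $D=\det S_2=1+2M\theta-\theta^2>0$. In particular $\theta>-1$.

The Schur complement of $X_{33}$ in $X$ is $Z=X_2-\tau^2gg^T/p$. The corresponding Schur complement in $L^TXL$ is $B=L_2^TZL_2$. Schur complements are monotone, so (2.3) gives
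$$\gamma\mu W_2\preceq B\preceq\Gamma\mu W_2.\tag{4.8}$$

(a) We have $B_{12}=\sqrt D(Z_{12}+\theta Z_{22})$ and $B_{22}=DZ_{22}$. Together with (4.6), this yields
$$\frac{B_{12}}{\sqrt D}+\frac{(M-\theta)B_{22}}D=Z_{12}+MZ_{22}=M(1-t)-\frac{\tau^2(M^2+M)}p\le M-\tau^2M^2.$$
By (4.8), $|B_{12}|\le\Gamma\mu M^2$ and $B_{22}\ge\gamma\mu$. Hence
$$\tau^2\le\frac1M+\mu\Big(\frac\Gamma{\sqrt D}-\frac\gamma{2MD}\Big).$$
Maximizing over $D$ gives $\tau^2\le1/M+\Gamma^2M/(2\gamma)<M^2$. If $\theta=M/2$, then $D\ge M^2/4$, so $\tau^2\le(1+2\Gamma)/M\le3\Gamma/M$.

(b) Let $\omega=\operatorname{tr}(X_2S_2)$. Since $g^TS_2g\le2m$, (4.8) gives
$$0\le\omega=\operatorname{tr}B+\tau^2g^TS_2g/p\le\Gamma(m+1)+4M^2m\le5M^6.$$
By (4.6) and (4.7), the gap is $r\mu=\omega+2M\theta t+np+n\xi$. Equivalently,
$$r(1-\mu-t)=-(n\eta+m+1)t+(m+1-\omega-2M\theta t)-n\xi.\tag{4.9}$$

To bound $\xi$, let $Y=L^{-T}WL^{-1}$, so that $\gamma\mu Y\preceq X\preceq\Gamma\mu Y$. The last column of $L^{-T}$ is $L_{33}^{-1}(-S_2^{-1}y,\,1)$. It follows that
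$$\omega\ge\gamma\mu nL_{33}^{-2}\,y^TS_2^{-1}y,\qquad np\le\Gamma\mu nL_{33}^{-2}.$$
Using $\Gamma/\gamma\le M/20$, we obtain
$$(g^Ty)^2\le(g^TS_2g)(y^TS_2^{-1}y)\le2m\,\frac{\Gamma\omega}{\gamma np}\le\frac{m^2M^3}n.$$
Now $\lambda\sqrt n=n\alpha_0\lambda^2$ and $2\lambda^2m\le\eta(1-\eta)$. So (4.7) gives
$$n|\xi|\le n\alpha_0M^{-3/2}+4M^2.$$

The first term on the right of (4.9) has absolute value at most $2n\alpha_0M^{-2}$, and the second at most $5M^6+M^2$. By (4.5), $5M^6+5M^2\le n\alpha_0M^{-2}$. Since $M\ge20$,
$$r|1-\mu-t|\le n\alpha_0\big(3M^{-2}+M^{-3/2}\big)\le r\alpha_0/M.\qquad\square$$

*Proof of Theorem 3.* Consider the line of pairs $(x[X],s[S])$ given by
$$t=\alpha,\qquad X_2=(1-\alpha)W_2,\qquad\theta=0,\qquad y=-\alpha\lambda g,\qquad\xi=-\eta\alpha.$$
It satisfies (4.6), and it satisfies (4.7) by the choice of $\lambda$. The table in section 2.3 shows that its direction satisfies (4.4). It is therefore the line $z_\alpha$, and $\tau=\alpha/\alpha_0$ on it.

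(i) Strict feasibility at $\alpha>0$ requires $0<p\le1$ and $(1-\alpha)W_2-\tau^2gg^T/p\succ0$. Since $g^TW_2^{-1}g=2$, this forces $\tau^2<1/2$.

Let $0<\tau\le1/2$. Then $S=LL^T$ with
$$L=\begin{pmatrix}\mathrm{Id}&0\\-\alpha\lambda g^T&\sqrt\zeta\end{pmatrix},\qquad\zeta=1-\eta\alpha-\tfrac12\eta(1-\eta)\alpha^2\in(0,1].$$
With $\mathbf 1=(1,1)^T$, multiplication gives
$$W^{-1/2}L^TXLW^{-1/2}-(1-\alpha)\mathrm{Id}=\begin{pmatrix}-\tau^2(2-p)\mathbf 1\mathbf 1^T&\sqrt\zeta\,\tau(1-p)\mathbf 1\\\sqrt\zeta\,\tau(1-p)\mathbf 1^T&\eta(1-\eta)(1-p/2)\alpha^2\end{pmatrix}.$$
Here $0\le1-p\le\alpha=\alpha_0\tau$ and $\alpha_0<1/500$. The spectral norm of this matrix is therefore at most
$$2\tau^2(1+\alpha)+\sqrt2\,\tau\alpha+\alpha^2\le3\tau^2(1-\alpha).$$
Since $3\tau^2<1$, we have $X\succ0$, and (2.2) proves (i).

(ii) Put $\tau_1=\alpha/\alpha_0\in[3\sqrt{\Gamma/M},1)$. An admissible path from $z_\alpha$ starts in the open region
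$$\theta<M/2,\qquad2\sqrt{\Gamma/M}<\tau<M.$$
Suppose that it leaves this region. Lemma 2 applies at the first boundary point. Part (a) excludes both $\tau=M$ and $\theta=M/2$. Since $\mu\le1-\alpha_0\tau_1$, part (b) gives $\tau\ge\tau_1-1/M>2\sqrt{\Gamma/M}$, which excludes the remaining case.

Thus the path stays in the region. By part (b), $\mu\ge1-\alpha_0(M+1/M)\ge1-2M\alpha_0$ along it. $\square$

The following framework restricts the search direction only in the first iteration.

**Algorithm 1** (long-step framework). Given $0<\gamma<1<\Gamma<\infty$, $\sigma\in[0,1)$, $\phi\in(0,1]$, and a central pair.

1. Compute the Newton direction for the target $\sigma\mu$. Let $\bar\alpha\le1$ be the largest step length whose segment lies in $\mathcal N(\gamma,\Gamma)$. Take a step with length in $[\phi\bar\alpha,\bar\alpha]$.
2. Repeatedly move along any segment or curve in $\mathcal N(\gamma,\Gamma)$ on which the duality gap does not increase.

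**Corollary 1.** *Fix $\gamma,\Gamma,\sigma,\phi$. There is a constant $C$ such that, for every sufficiently large $r$, some problem of rank $r$ has a central starting pair from which every iterate of every run of Algorithm 1 retains at least the fraction $1-C/\sqrt r$ of the initial duality gap.*

*Proof.* Put $\beta=\min\{1-\gamma,\Gamma-1,3/4\}$, and fix an integer
$$M\ge\max\Big\{\frac{20\Gamma^2}\gamma,\ \frac{27\Gamma}{\phi^2\beta}\Big\}.$$
Take $r$ so large that Theorem 3 applies and $\alpha_0<1-\sigma$. Start at $(e,e)$. By part (i), $(1-\sigma)\bar\alpha\ge\alpha_0\sqrt{\beta/3}$. The first iterate is therefore $z_\alpha$ with
$$\alpha\ge\phi\alpha_0\sqrt{\beta/3}\ge3\alpha_0\sqrt{\Gamma/M}.$$
Part (ii) gives the claim with $C=4M^{9/2}$. $\square$

*Remark 2.* The order $1/\sqrt r$ of the trapping step is optimal. Let $\beta$ be as in the last proof. By [4, Lemma 2], there is $c>0$, depending only on $\beta$, such that $z_\alpha\in\mathcal N_2(\beta)$ for $0\le\alpha\le c/\sqrt r$ in every problem. Since $\mathcal N_2(\beta)\subseteq\mathcal N(\gamma,\Gamma)$ by Lemma 1(i), Proposition 3 shows that these pairs are not trapped.

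## 5. Conclusion

On homogeneous cones, the short-step algorithm of [4] solves every problem above in $O(\sqrt r\log(1/\varepsilon))$ iterations from a central pair. Yet a step longer by only a constant factor can prevent convergence inside a two-sided wide neighborhood. An everywhere-defined search direction is therefore not enough to extend the framework to such neighborhoods. The $\ell_\infty$-neighborhood is free of dead ends on all problems only when its radius is $O(1/\sqrt r)$, in which case it lies in an $\ell_2$-neighborhood of constant radius.

Two limits of these results should be noted.

1. They do not exclude algorithms that use a single one-sided neighborhood, use a potential function, or leave the neighborhood between iterates. Theorems 1 and 3 also leave room for algorithms that raise the gap.
2. The trapped pair in Theorem 2 lies in a different component from the central path. Whether the component containing the central path can have dead ends in that neighborhood is not settled here. Neither is the endpoint $\beta=\sqrt{r/(r-1)}$ for the $\ell_2$-neighborhood.

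## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[2] X. Allamigeon, S. Gaubert, and N. Vandame, *No self-concordant barrier interior point method is strongly polynomial*, arXiv:2201.02186, 2022.

[3] C. B. Chua, *A new notion of weighted centers for semidefinite programming*, SIAM J. Optim., 16 (2006), pp. 1092–1109.

[4] C. B. Chua, *A T-algebraic approach to primal-dual interior-point algorithms*, SIAM J. Optim., 20 (2009), pp. 503–523. (The optimality of the barriers used there is due to [8].)

[5] J. Dahl, L. Tunçel, and L. Vandenberghe, *New complexity bounds for primal-dual interior-point algorithms in conic optimization*, arXiv:2509.10263, 2025.

[6] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program., 113 (2008), pp. 1–14.

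[7] R. Hildebrand, *Projectively self-concordant barriers*, Math. Oper. Res., 47 (2022), pp. 2444–2463.

[8] O. Güler and L. Tunçel, *Characterization of the barrier parameter of homogeneous convex cones*, Math. Program., 81 (1998), pp. 55–76.

[9] M. Muramatsu and R. J. Vanderbei, *Primal-dual affine-scaling algorithms fail for semidefinite programming*, Math. Oper. Res., 24 (1999), pp. 149–175.

[10] T. Myklebust and L. Tunçel, *Interior-point algorithms for convex optimization based on primal-dual metrics*, arXiv:1411.2129, 2014.

[11] Yu. Nesterov, *Long-step strategies in interior-point primal-dual methods*, Math. Program., 76 (1997), pp. 47–94.

[12] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[13] Yu. Nesterov and M. J. Todd, *Primal-dual interior-point methods for self-scaled cones*, SIAM J. Optim., 8 (1998), pp. 324–364.

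[14] S. H. Schmieta and F. Alizadeh, *Extension of primal-dual interior point algorithms to symmetric cones*, Math. Program., 96 (2003), pp. 409–438.

[15] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res., 62 (1996), pp. 233–252.

[16] L. Tunçel and L. Vandenberghe, *Linear optimization over homogeneous matrix cones*, Acta Numer., 32 (2023), pp. 675–747.

[17] È. B. Vinberg, *The theory of convex homogeneous cones*, Tr. Mosk. Mat. Obs., 12 (1963), pp. 303–358.

[18] R.-J. Zhang, W. Fu, and Y.-H. Dai, *A primal-dual interior-point method for nonsymmetric conic optimization with conjugate-free scaling*, arXiv:2608.09206, 2026.
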